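# Doubly Exponential Lower Bounds for Adaptive Relaxations of the Pooling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *pq*-relaxation overestimates the optimal value of a pooling problem with $n$ output nodes by a factor of at most $n$. Dey and Gupte showed that no piecewise-linear scheme fixed before the instance has a better guarantee. Global solvers, however, adapt their breakpoints, cuts and branching decisions to the instance. We prove that in the worst case adaptivity helps only at doubly exponential cost. For all $n\ge2$ and $m\ge\max\{n,600\}$, there is a standard pooling instance with $n$ outputs, $O(n^2m)$ nodes, arcs and specifications, and small integer data, whose optimal value is $1$ and whose *pq*-bound is $n$. To give any bound below $n$, a piecewise-linear relaxation tailored to this instance needs more than $2^{m/2}$ binary variables, and spatial branch-and-cut on the *pq*-formulation needs more than $2^{2^{m/2}}$ distinct inequalities. The second statement holds even if branching conditions, cuts and sum-of-squares certificates may have degree up to $m/300$. For fixed $n$, both bounds are tight up to the constant multiplying $m$. The same bounds hold for a family with four specifications and thirteen inputs, whose optimal value is at most $n-1$. The results need no complexity assumption. They concern valid bounds for the exact problem, with no feasibility tolerance.

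*Key words:* pooling problem, bilinear programming, piecewise-linear relaxations, spatial branch-and-bound, sums of squares, lower bounds

## 1. Introduction: Pooling Problem and its Adaptive Relaxations

### 1.1. The Pooling Problem

In the standard pooling problem (Haverly 1978), material travels from input nodes $I$ to output nodes $J$, either directly or through one of the pool nodes $L$. The material of input $i$ has value $\lambda^i_k$ for each specification $k\in K$. Values are averaged wherever streams meet, and output $j$ accepts only values in $[a^j_k,b^j_k]$. Arcs have weights $f$, and nodes and arcs have capacities $c$. We write $n=|J|$.

The *pq*-formulation (Tawarmalani and Sahinidis 2002) uses the arc flows $y_{ij}$ and $y_{lj}$ into the outputs, the path flows $v_{ilj}$, and the share $q_{il}$ of input $i$ in pool $l$. With $Y_j=\sum_i y_{ij}+\sum_l y_{lj}$, it reads

$$\max\quad f(x)=\sum_{i,j}f_{ij}y_{ij}+\sum_{i,l,j}(f_{il}+f_{lj})v_{ilj}\tag{1a}$$

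$$\text{s.t.}\quad v_{ilj}=q_{il}y_{lj}\qquad\forall i,l,j\tag{1b}$$

$$\sum_i q_{il}=1,\qquad \sum_i v_{ilj}=y_{lj}\qquad\forall l,j\tag{1c}$$

$$a^j_kY_j\le\sum_i\lambda^i_k\Big(y_{ij}+\sum_l v_{ilj}\Big)\le b^j_kY_j\qquad\forall j,k\tag{1d}$$

$$\sum_j v_{ilj}\le c_lq_{il}\qquad\forall i,l\tag{1e}$$

$$x=(q,y,v)\ge0,\quad\text{and no node or arc carries more than its capacity.}\tag{1f}$$

Variables exist only for arcs and paths of the network. Let $z^*$ be the optimal value. Replacing (1b) by its McCormick envelopes gives the *pq*-relaxation, whose value is $z^{pq}$.

For $L'\subseteq L$, let $X(L')$ be the set of points that satisfy the linear constraints (1c)–(1f) and satisfy (1b) for the pools in $L'$. Thus $X(L)$ is the feasible set and $X(\emptyset)$ is a polytope.

### 1.2. Piecewise-Convex Relaxations

Dey and Gupte (2015, Theorem 1) proved that $z^{pq}\le nz^*$. They also proved that, for every piecewise-linear relaxation scheme, there are instances on which the ratio is arbitrarily close to $n$. The order of the quantifiers matters. Their instance is built after the scheme, with the output requirements placed close together in a region where the scheme is inexact. The theorem therefore does not apply to breakpoints chosen from the data, or refined during the computation as in Nagarajan et al. (2019). The next definition allows all such choices.

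**Definition 1 (Piecewise-Convex Relaxation).** A *piecewise-convex relaxation of order $d$* maximizes $f$ over $X(\emptyset)\cap S_1\cap\dots\cap S_t$. Each $S_i$ is a union of $M_i$ closed convex sets and contains $X(L_i)$ for some set $L_i$ of at most $d$ pools. The relaxation has $M_1M_2\cdots M_t$ *cells*. The sets may depend on the instance in any way.

The *pq*-relaxation has order one and a single cell. Any MILP relaxation that models each pool separately, with $b$ binary variables in total and any number of continuous variables and constraints, has order one and at most $2^b$ cells. This includes the logarithmic models of Misener et al. (2011).

### 1.3. Spatial Branch-and-Cut

Solvers also branch, tighten bounds, and generate cuts from earlier cuts. We model a run by the argument that it gives for its final bound.

Fix $d\ge2$. For a finite set $\Gamma$ of polynomials in $x$, let $\mathcal C_d(\Gamma)$ consist of all finite sums of products

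$$e\,p\qquad\text{and}\qquad p^2g_1\cdots g_t\quad(t\ge0).$$

Here $e=0$ is an equation of (1), $p$ is any polynomial, and each $g_i$ either lies in $\Gamma$ or gives an inequality $g_i\ge0$ of (1). In each product, the degrees of the factors must add up to at most $d$.

A *statement* $\Gamma\vdash g$ asserts that $g\ge0$ at every feasible point where all members of $\Gamma$ are nonnegative.

**Definition 2 (Branch-and-Cut Derivation).** A *derivation of order $d$* is a finite sequence of statements, involving real polynomials of degree at most $d$, each obtained by one of four rules.

1. *Bounding.* State $\Gamma\vdash g$ if $g\in\mathcal C_d(\Gamma)$.
2. *Convexification.* State $\Gamma\vdash g$ if $g$ and all members of $\Gamma$ are affine, and the implication holds on $X(L')$ for some set $L'$ of at most $d$ pools.
3. *Cutting.* From $\Gamma\vdash h$ and $\Gamma'\cup\{h\}\vdash g$, infer $\Gamma\cup\Gamma'\vdash g$.
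4. *Branching.* From $\Gamma\cup\{h\}\vdash g$ and $\Gamma'\cup\{-h\}\vdash g$, infer $\Gamma\cup\Gamma'\vdash g$.

The derivation *proves the bound* $\zeta$ if it contains $\emptyset\vdash\zeta-f$. Its *size* is the number of distinct polynomials in its statements.

Rule 1 covers dual certificates for McCormick, reformulation-linearization and semidefinite relaxations. It also covers the sum-of-squares hierarchy (Lasserre 2001) up to degree $d$; Marandi et al. (2018) apply such a hierarchy to pooling. Rule 2 covers all linear cuts from substructures with few pools, such as those of Luedtke et al. (2020) and Dey et al. (2020). Rules 3 and 4 give bound tightening, disjunctive cuts, and the reuse of a conclusion elsewhere in the tree. An objective cutoff is a branch on $f-\zeta$.

The measure of size favors the solver. Certificates and repeated uses of an inequality are free. A run built from these operations has size at most proportional to its number of nodes, cuts and bound changes.

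## 2. Overview of Results

### 2.1. Results on Piecewise-Convex Relaxations

Section 3 constructs two families of instances with a parameter $m\ge600$.

- The first has any prescribed number $n\in\{2,\dots,m\}$ of outputs, $O(n^2m)$ variables and specifications, and $z^*=1$.
- The second has four specifications, thirteen inputs, $n=\Theta(m)$ outputs, and $z^*\le n-1$.

Both have $z^{pq}=n$. In Section 4 we show that every piecewise-convex relaxation of order at most $m/300$ with at most $2^{2^{m/2}}$ cells also has value exactly $n$. Hence the factor $n$ of Dey and Gupte persists for relaxations that know the instance and use $2^{m/2}$ binary variables. We also show that a doubly exponential number of uniform pieces suffices on every instance.

Lubin et al. (2022) bound the number of integer variables needed to represent a nonconvex set, and Beach et al. (2023) analyze the error of discretized products. Our bound concerns the objective value, and for the first family it holds at the largest possible gap.

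### 2.2. Results on Spatial Branch-and-Cut

Our main result, proved in Section 5, is that on these instances every derivation of order at most $m/300$ of a bound below $n$ has size more than $2^{2^{m/2}}$. For fixed $n$, this order is linear in the number of variables, so every node may solve a semidefinite program of exponential size. In contrast, real algebraic methods decide whether $z^*\ge\zeta$ in singly exponential time on every instance (Renegar 1992).

We are not aware of an earlier doubly exponential lower bound for spatial branch-and-bound. The survey of Letsios et al. (2019) lists the results of Dey and Gupte as the only performance bounds then known for pooling. Lower bounds for integer programming with general disjunctions are singly exponential (Dadush and Tiwari 2020, Dey et al. 2023). Grigoriev and Vorobjov (2001) prove an exponential lower bound on the degree of static Positivstellensatz certificates, which involve neither branching nor reuse of cuts.

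Our construction builds on several known ideas. Repeated squaring is the standard source of doubly exponentially small numbers, and Bienstock et al. (2023) show that nearly feasible points of polynomial programs can be far better than optimal. The growth of the number of boxes near almost optimal points is the cluster effect of Du and Kearfott (1994). Our equations are a real multiplicative version of the formulas of Tseitin (1968). Their locally consistent reduction on an expander follows Buss et al. (2001) and Grigoriev (2001).

We combine these ideas as follows. The instance has a whole curved manifold of points of value $n$ that are almost feasible. Given any list of inequalities that is not doubly exponentially long, some part of the manifold is far from the boundaries of all of them, after reduction by the equations. There we build a linear functional that none of the four rules can tell from a feasible point. The argument never uses the shape of the derivation, which is why it covers cuts of any rank.

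## 3. Two Families of Hard Instances

### 3.1. A Multiplicative System on a Graph

Fix $m\ge600$. By Marcus et al. (2018, Theorem 1.1), there is a bipartite multigraph $G$ with $m$ vertices on each side that is a union of three perfect matchings and has second largest adjacency eigenvalue at most $2\sqrt2$. The standard spectral bound on cuts, together with $(3-2\sqrt2)/2>1/12$, gives

$$\text{every set $S$ of at most $m$ vertices of $G$ has at least $|S|/12$ boundary edges.}\tag{2}$$

In particular, $G$ is connected. Give the matchings the colors $1,2,3$, and let $e_k(u)$ be the edge of color $k$ at vertex $u$.

Let $G'$ be a disjoint union of copies of $G$, and mark one right vertex in each copy. Given $\delta>0$, put $\kappa_u=1+\delta$ if $u$ is marked and $\kappa_u=1$ otherwise. The system

$$r_{e_1(u)}\,r_{e_2(u)}\,r_{e_3(u)}=\kappa_u\qquad\text{for all vertices }u\tag{3}$$

has no solution. Indeed, the product of all $r_e$ in one copy equals $1$ by the left equations and $1+\delta$ by the right equations.

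Let $\xi$ be a vector of $N$ coordinates, consisting of the $r_e$ and some further *free* coordinates. For $\alpha\in\mathbb Z^N$, the Laurent monomial $\xi^\alpha$ has *degree* $|\alpha|=\sum_i|\alpha_i|$. For a Laurent polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients.

Let $\chi_u\in\mathbb Z^N$ be the indicator vector of the edges at $u$, so that (3) reads $\xi^{\chi_u}=\kappa_u$. Let $\Lambda$ be the lattice generated by the $\chi_u$. Two exponents are *equivalent* if their difference lies in $\Lambda$. A Laurent polynomial is *reduced* if its exponents are pairwise inequivalent.

**Definition 3 (Embedding).** An *$m$-embedding* for an instance with $n$ outputs consists of $G'$, a number $0<\delta\le2^{1-2^m}$, a dimension $N\le4m^3$, and a map $\pi$ that expresses each variable of (1) as a Laurent polynomial in $\xi$ of degree at most $4$. It must have three properties.

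- **(E1)** For every $\xi\in Q=[0.999,1.001]^N$, we have $\pi(\xi)\in X(\emptyset)$ and $f(\pi(\xi))=n$.
- **(E2)** Under $\pi$, each polynomial $v_{ilj}-q_{il}y_{lj}$ becomes zero or a constant multiple of $\xi^\alpha(\xi^{\chi_u}-\kappa_u)$ for some $\alpha$ and $u$. At most two vertices $u$ arise from each pool.
- **(E3)** For every affine function $g$, the Laurent polynomial $g\circ\pi$ is reduced.

The following observation will verify (E3). A vector in $\Lambda$ vanishes on the free coordinates and has the same sum over each of the three colors. Hence

$$\text{the exponents of } r_e\text{ and of } r_{e_1(u)}r_{e_2(u)}\text{ do not lie in }\Lambda.\tag{4}$$

### 3.2. Instances with Gap $n$

**Proposition 1.** *For $n\ge2$ and $m\ge\max\{n,600\}$, there is an instance $\mathsf P(n,m)$ with $n$ outputs and $O(n^2m)$ nodes, arcs, specifications and variables, such that $z^*=1$, $f\le n$ on $X(\emptyset)$, and an $m$-embedding exists. Its weights lie in $\{0,1\}$, its specification data lie in $\{-2,\dots,2\}$, and its capacities are integers of magnitude $O(nm)$.*

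*Proof.* Each output $j$ has a private input of capacity $1$, joined to it by a direct arc of capacity $1$ and weight $1$. Call the flow on this arc $w_j$. All other weights are zero, so $f=\sum_jw_j\le n$.

Each pool serves two outputs and has three private inputs, called first, second and filler. Arcs from pools have capacity $10$. The pools, their inputs and their incoming arcs have capacity $20$. The capacity of an output is the total capacity of its incoming arcs.

Write $A_{lj}$ and $B_{lj}$ for the path flows from the first and second inputs of pool $l$ to output $j$. If $l$ serves $j$ and $j'$, then (1b) implies

$$A_{lj}B_{lj'}=A_{lj'}B_{lj}.\tag{5}$$

Consider a linear form in $w_j$ and the $A_{lj},B_{lj}$ of one output $j$, with coefficients in $\{-2,\dots,2\}$. One new specification can force it to be zero, or to be nonnegative. Its values at the inputs are the coefficients of the form. Its range is $[0,0]$, or $[0,2]$, at $j$, and the vacuous range $[-2,2]$ at all other outputs. All conditions below are imposed in this way.

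For every pair $j<j'$, create the following pools serving $j$ and $j'$: pools $l_0,\dots,l_m$, pools $l'_0,\dots,l'_{m-1}$, a pool $l^*$, and one pool for each edge of a new copy of $G$. Impose

$$2B_{l_0j}=w_j,\qquad A_{l_ij}=w_j,\qquad A_{l_ij'}=w_{j'}\qquad(0\le i\le m),\tag{6a}$$

$$(A_{l'_ij},B_{l'_ij})=(w_j,B_{l_ij}),\qquad (A_{l'_ij'},B_{l'_ij'})=(B_{l_ij'},B_{l_{i+1}j'})\qquad(0\le i<m),\tag{6b}$$

$$(A_{l^*j},B_{l^*j})=(w_j,\;w_j+B_{l_mj}).\tag{6c}$$

For a vertex $u$ of the copy, write $e_k=e_k(u)$. Let $o=j$ if $u$ is on the left and $o=j'$ if it is on the right. Impose

$$A_{e_ko}\ge w_o\ \ (k=1,2,3),\qquad A_{e_2o}=B_{e_1o},\qquad A_{e_3o}=B_{e_2o},\qquad B_{e_3o}=A_{e_1o}.\tag{6d}$$

At the marked vertex, replace the last equation by $(A_{l^*j'},B_{l^*j'})=(A_{e_1j'},B_{e_3j'})$. Put $\theta_i=2^{-2^i}$ and $\delta=\theta_m$.

**Claim 1.** *$z^*\le1$.*

Suppose that a feasible point has $w_j,w_{j'}>0$ for some $j<j'$. By (5) and (6a), the ratios $B_{l_ij}/w_j$ and $B_{l_ij'}/w_{j'}$ agree, and they equal $1/2$ for $i=0$. Applying (5) to $l'_i$ shows that each ratio is the square of the previous one. So the $i$th ratio is $\theta_i$. Applying (5) to $l^*$ now gives $B_{l^*j'}=(1+\delta)A_{l^*j'}$.

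By (6d) and (5), the number $r_e=B_{ej}/A_{ej}=B_{ej'}/A_{ej'}$ is well defined for every edge $e$ of the copy. The equations in (6d) show that these numbers solve (3) on the copy, which is impossible. Thus at most one $w_j$ is positive. ◇

**Claim 2.** *The instance has an $m$-embedding.*

Let $G'$ be the union of the $\binom n2$ copies. Take a free coordinate $s_u$ for each vertex and a free coordinate $t_e$ for each edge. Then $N=8m\binom n2\le4m^3$.

Set all $w_j=1$, and define the pairs $(A,B)$ as follows.

- For $l_i$, use $(1,\theta_i)$ at both outputs.
- For $l'_i$, use $(1,\theta_i)$ at $j$ and $(\theta_i,\theta_{i+1})$ at $j'$.
- For $l^*$, use $(1,1+\delta)$ at $j$ and $2s_u(1,1+\delta)$ at $j'$, where $u$ is the marked vertex.
- For the pools $e_1,e_2,e_3$ at a vertex $u$, use $2s_u(1,r_{e_1})$, $\,2s_u(r_{e_1},r_{e_1}r_{e_2})$ and $2s_u(r_{e_1}r_{e_2},\kappa_u)$ at the output of $u$.

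Let $\hat r_l$ equal $r_e$ for an edge pool $e$, $\theta_i$ for $l_i$ and $l'_i$, and $1+\delta$ for $l^*$. Put $t_l=1$ for pools that are not edges. Give the first and second inputs of pool $l$ the shares $t_l/4$ and $t_l\hat r_l/4$, and set $y_{lj}=4A_{lj}/t_l$. The share and the flows of the filler are determined by (1c). This defines $\pi$, with degrees at most $4$.

The three equations (1b) of an arc $(l,j)$ have residuals $0$ and $\pm(B_{lj}-\hat r_lA_{lj})$. These vanish except for the pool $e_3(u)$ at the output of $u$, where $B_{lj}-\hat r_lA_{lj}=2s_u(\kappa_u-\xi^{\chi_u})$. This proves (E2).

The equations in (1c) and (6) hold identically. For $\xi\in Q$, the variables of an edge pool are within two percent of $q=(\frac14,\frac14,\frac12)$, $y=8$ and $v=(2,2,4)$. So the inequalities in (6d), (1e) and (1f) hold for these pools. The other pools satisfy (1b) exactly, with nonnegative variables and $y\le10$. This proves (E1).

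Two distinct monomials of $\pi$, counting the monomial $1$, either have different exponents on a free coordinate or differ by a factor $r_e$ or $r_{e_1(u)}r_{e_2(u)}$. Hence (4) gives (E3). ◇

Finally, take $\pi(1,\dots,1)$ and delete all flow to outputs other than output $1$. Only left vertices belong to output $1$, so the resulting point is feasible. Its value is $1$. □

### 3.3. Instances with Four Specifications

**Proposition 2.** *For $m\ge600$, there is an instance $\mathsf P'(m)$ with four specifications, thirteen inputs, $n=\Theta(m)$ outputs and $O(m)$ variables, such that $z^*\le n-1$, $f\le n$ on $X(\emptyset)$, and an $m$-embedding exists. Its data are integers of magnitude $O(m)$.*

*Proof.* Every output requires specifications $1,2,3$ to equal $0$ and specification $4$ to lie in $[-1,0]$. The *filler* input has specification vector $0$. The *premium* input has vector $(0,0,0,1)$ and is joined to every output by an arc of capacity $1$ and weight $1$. All other weights are zero. All other capacities equal a sufficiently large constant multiple of $m$.

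The remaining eleven inputs are *active*, and their fourth specification is $-1$. Let $\mathbf 1_k$ denote the unit vectors of $\mathbb R^3$, with indices modulo $3$. The first three specifications of the active inputs are:

- $4\mathbf 1_k-\mathbf 1_{k+1}$ and $\mathbf 1_k-4\mathbf 1_{k+1}$ for the two *pool inputs* of color $k=1,2,3$;
- $\mathbf 1_k-\mathbf 1_{k+1}$ for the *unit input* of color $k=1,2,3$;
- $(1,-2,0)$ for the *start input*, which has color $1$;
- $(-2,1,1)$ for the *shift input*.

Specification $4$ says that an output receives at least as much active material as premium material. Call an output *served* if its premium flow is positive.

A pool of color $k$ is fed by the filler and the two pool inputs of that color. A stream of color $k$, whether from a pool or on a direct arc, contributes $A\mathbf 1_k-B\mathbf 1_{k+1}$ to the first three specification totals of its output. If it carries active material, then $A,B>0$, and otherwise $A=B=0$. Its *ratio* $B/A$ is determined by the pool or input it comes from. We use two kinds of outputs.

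A *product output* receives one stream of each color. Its constraints are $A_k=B_{k-1}$ for all $k$. If it is served, then all $A_k,B_k$ are positive, and the three ratios have product $1$.

A *shift output* receives pools of colors $1$ and $2$ and an amount $w$ of the shift input. Its constraints are $A_1=2w$, $A_2=B_1-w$ and $B_2=w$. If it is served, then $w>0$, and the ratios $r,r'$ of the two pools satisfy $r'=1/(2r-1)$.

Suppose that all outputs are served. A product output with one unit input inverts a ratio into a new pool of either other color. Two inversions copy a ratio into any color. A product output followed by an inversion multiplies two ratios. The start input provides the ratio $2$. Therefore $O(m)$ pools and outputs force the ratios

$$\rho_0=2,\qquad \rho_{i+1}=\rho_i\cdot\Big(\rho_i\cdot\frac1{2\rho_i-1}\Big)\qquad(0\le i<m).$$

All intermediate ratios lie in $[1/3,3]$. Since $1-1/\rho_{i+1}=(1-1/\rho_i)^2$, the number $\delta=\rho_m-1$ satisfies $0<\delta\le2^{1-2^m}$. We may assume that a pool $l^*$ of color $1$ has ratio $1+\delta$.

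Now let $G'=G$. Add a pool for each edge, with the color of that edge, and a product output for each vertex. At the marked vertex, replace the stream from its pool $e$ of color $3$ by a stream from a new pool $e'$ of color $3$. Add a pool $e''$ of color $2$ and two product outputs. One is fed by the unit input of color $1$, $e''$ and $e$. The other is fed by $l^*$, $e''$ and $e'$. These force the ratios $1/r_e$ in $e''$ and $r_e/(1+\delta)$ in $e'$. If all outputs were served, the edge ratios would thus solve (3). Hence $z^*\le n-1$.

For the embedding, take a free coordinate $t_l$ for each pool and a free coordinate $s_j$ for each output. Let $\hat r_l$ be the intended ratio of pool $l$, which is a constant or a constant multiple of some $r_e^{\pm1}$. Direct colored streams keep their fixed ratios. Set all premium flows to $1$, and put $A_1=10s_j$ at output $j$.

At a product output whose first two streams have intended ratios $\hat r_1,\hat r_2$, set

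$$A_2=B_1=\hat r_1A_1,\qquad A_3=B_2=\hat r_2A_2,\qquad B_3=A_1.$$

At a shift output, set $B_1=\hat r_1A_1$, $w=B_2=5s_j$ and $A_2=B_1-w$. A direct colored stream has flow $A$.

Give the two active inputs of pool $l$ the shares $t_l(4-\hat r_l)/60$ and $t_l(4\hat r_l-1)/60$. For a stream from $l$, set their path flows to $(4A-B)/15$ and $(4B-A)/15$, and put $y=4A/t_l$. The filler variables are determined by (1c).

The residuals in (1b) are constant multiples of $B-\hat r_lA$. This expression vanishes except on the third stream at the output $j$ of a vertex $u$, where it equals $10s_j(1-\xi^{\chi_u}/\kappa_u)$. This gives (E2).

On $Q$, all shares and path flows lie between positive absolute constants, and the first stream of each output carries more than one unit of active material. The first three specifications hold identically. With the stated capacities, this gives (E1). Property (E3) follows from (4), as in Claim 2. □

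## 4. Quality of Piecewise-Convex Relaxations

To state the upper bounds, consider any rational instance with $\nu\ge2$ variables and any rational $\zeta>z^*$. Clear denominators in its linear constraints and in $f\ge\zeta$. Let $U\ge2$ bound both the number of these constraints and the absolute values of their coefficients.

**Theorem 1 (Quality of Piecewise-Convex Relaxations).**

1. *For $\mathsf P(n,m)$ and $\mathsf P'(m)$, every piecewise-convex relaxation of order at most $m/300$ with at most $2^{2^{m/2}}$ cells has value $n$. In particular, $z^{pq}=n$.*
2. *For every rational instance and rational $\zeta>z^*$, the piecewise McCormick relaxation with $U^{2^{O(\nu)}}$ equal intervals for each $q_{il}$ has value below $\zeta$.*

Fix one of the two instances and its embedding. Here and in Section 5, we use

$$d=\lfloor m/300\rfloor,\quad D=4d,\quad \Delta=2ND,\quad M=2^{2^{m/2}},\quad R=4M,\quad \mu=R^{-3\Delta}.$$

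Since $\Delta\le m^4/9$ and $m\ge600$, we have

$$4000\Delta\le R\qquad\text{and}\qquad\delta\le R^{-10\Delta^2}.\tag{7}$$

We first parametrize the solutions that (3) would have if $\delta$ were zero. Fix a spanning tree in each component of $G'$. Each edge outside these trees closes an even cycle. Take the vector in $\mathbb Z^N$ with entries $+1$ and $-1$ alternating around that cycle. Take also the unit vector of each free coordinate. Call these vectors $\beta^1,\dots,\beta^{N'}$, where $N'\le N$. For $\alpha\in\mathbb Z^N$,

$$\alpha\in\Lambda\iff\langle\beta^b,\alpha\rangle=0\ \text{ for all }b.\tag{8}$$

Indeed, every $\chi_u$ is orthogonal to every $\beta^b$. Conversely, we can solve $\phi_u+\phi_{u'}=\alpha_e$ in integers along the tree edges $e=uu'$. Orthogonality extends these equations to the other edges and makes the free coordinates of $\alpha$ zero. Thus $\alpha=\sum_u\phi_u\chi_u$.

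For $\omega$ in the cube $\Omega=[1,1+\frac1{4000\Delta}]^{N'}$, define $\xi(\omega)$ by $\xi_i(\omega)=\prod_b\omega_b^{\beta^b_i}$. Then

$$\xi(\omega)^\alpha=\prod_b\omega_b^{\langle\beta^b,\alpha\rangle}.$$

By (8), two exponents give the same monomial in $\omega$ exactly when they are equivalent. If $|\alpha|\le D$, the exponents on the right lie in $[-D,D]$, so

$$|\ln\xi(\omega)^\alpha|\le1/8000\qquad(\omega\in\Omega).\tag{9}$$

The first lemma says that $\xi(\omega)$ can be repaired for any few pools.

**Lemma 1.** *For every set $L'$ of at most $d$ pools, there is a continuous map $\xi':\Omega\to Q$ such that $\pi(\xi'(\omega))\in X(L')$ and*

$$|p(\xi'(\omega))-p(\xi(\omega))|\le16\delta\|p\|$$

*for all $\omega\in\Omega$ and all Laurent polynomials $p$ of degree at most $4$.*

*Proof.* At most $2d<2m$ vertices arise from $L'$ in (E2). In each component, choose a vertex that does not arise, and a simple path to it from the marked vertex. The path may be empty. Multiply the coordinates of $\xi(\omega)$ along this path alternately by $1+\delta$ and $(1+\delta)^{-1}$.

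The resulting vector $\xi'(\omega)$ satisfies (3) except at the chosen vertices, and it lies in $Q$ by (9). So (E1) and (E2) give $\pi(\xi'(\omega))\in X(L')$. A monomial of degree at most $4$ changes by at most $2(e^{4\delta}-1)\le16\delta$. □

The second lemma is an elementary inequality of Remez–Cartan type. It says that a reduced polynomial is rarely small.

**Lemma 2.** *Let $p$ be reduced and of degree at most $D$. Let $\Omega'\subseteq\Omega$ be an axis-parallel cube of side $\tau>0$, and let $0<\sigma\le1$. Outside a subset of $\Omega'$ of relative volume at most $\sigma$,*

$$|p(\xi(\omega))|\ge\Big(\frac{\sigma\tau}{32\Delta}\Big)^{\Delta}\|p\|.$$

*In particular, $|p(\xi(\omega))|\ge\mu\|p\|$ outside a subset of $\Omega$ of relative volume at most $1/R$.*

*Proof.* Assume $p\neq 0$ and put $\eta=\sigma\tau/(2\Delta)$. First consider a univariate polynomial $c\prod_i(s-z_i)$ of degree at most $2D$. Its coefficients are at most $|c|\prod_i(1+|z_i|)$ in absolute value. If $s\in[1,2]$ and $|s-z_i|\ge\eta$, then

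$$1+|z_i|\le3+|s-z_i|\le(4/\eta)|s-z_i|.$$

So, outside a set of length at most $4D\eta$, the absolute value of the polynomial is at least $(\eta/4)^{2D}$ times that of its largest coefficient.

Now $P(\omega)=(\omega_1\cdots\omega_{N'})^Dp(\xi(\omega))$ is a polynomial of degree at most $2D$ in each variable. Since $p$ is reduced, $P$ has the same coefficients as $p$. There are at most $(2D+1)^N\le2^\Delta$ of them, so one has absolute value at least $2^{-\Delta}\|p\|$.

Fix the variables one at a time, uniformly at random in $\Omega'$. At each step, view $P$ as a polynomial in the later variables whose coefficients are univariate polynomials in the current one. Apply the univariate bound to the one that contains a largest coefficient. Except with probability $4D\eta/\tau$, the largest coefficient keeps at least a fraction $(\eta/4)^{2D}$ of its absolute value.

Hence $|P(\omega)|\ge(\eta/8)^\Delta\|p\|$, except with probability at most $4ND\eta/\tau=\sigma$. Since $(\omega_1\cdots\omega_{N'})^D\le2$, the first assertion follows. The second follows from the first and (7). □

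*Proof of Theorem 1.* For part 1, take a relaxation with sets $S_1,\dots,S_t$. Let $\xi^{(i)}$ be the map of Lemma 1 for $L_i$. For each $\omega$, the point $\pi(\xi^{(i)}(\omega))$ lies in one of the convex pieces of $S_i$. There are at most $M$ ways to choose one piece from each $S_i$. Hence there are pieces $C_i\subseteq S_i$ and a closed set $\Omega_0\subseteq\Omega$, of relative volume at least $1/M$, such that

$$\pi(\xi^{(i)}(\omega))\in C_i\qquad\text{for all $i$ and all }\omega\in\Omega_0.$$

Let $\bar x$ be the average of $\pi(\xi(\omega))$ over $\Omega_0$. By (E1), $\bar x\in X(\emptyset)$ and $f(\bar x)=n$. It remains to show that $\bar x$ lies in every $C_i$.

If $\bar x\notin C_i$, some affine $g$ is nonnegative on $C_i$ and negative at $\bar x$. Then $p=g\circ\pi$ is nonzero, and it is reduced by (E3). On $\Omega_0$, the function $p(\xi(\omega))$ has negative average and, by Lemma 1, is at least $-16\delta\|p\|$. So its absolute value has average at most $32\delta\|p\|$. By Lemma 2, however, its absolute value is at least $\mu\|p\|$ on half of $\Omega_0$. This gives $\mu\le64\delta$, which contradicts (7).

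For part 2, we use the following case of Jeronimo et al. (2013, Theorem 1). Let a compact connected set in $\mathbb R^\nu$ be defined by $s$ polynomial equations and weak inequalities, and minimize a polynomial over it. Suppose that all these polynomials have degree at most $4$ and integer coefficients bounded by $U$. Then a nonzero minimum has absolute value at least

$$\big(2^{4-\nu/2}\max\{U,2\nu+2s\}\,4^\nu\big)^{-\nu8^\nu}.$$

If the polytope $X(\emptyset)\cap\{f\ge\zeta\}$ is empty, there is nothing to prove. Otherwise $\sum_{i,l,j}(v_{ilj}-q_{il}y_{lj})^2$ is positive on it, and hence at least $U^{-2^{O(\nu)}}$. With $T$ equal intervals, every point of the piecewise McCormick relaxation satisfies $|v_{ilj}-q_{il}y_{lj}|\le c_{lj}/T\le U/T$. For a suitable $T=U^{2^{O(\nu)}}$, the relaxation therefore misses this polytope. □

**Remark 1.** Take $\zeta=n-\frac12$. For $\mathsf P(n,m)$ with $n$ fixed, and for $\mathsf P'(m)$, we have $\nu=O(m)$ and $U=O(m)$. With a logarithmic encoding of the intervals, part 2 uses $2^{O(m)}$ binary variables, while part 1 requires more than $2^{m/2}$.

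## 5. Size of Branch-and-Cut Derivations

**Theorem 2 (Size of Branch-and-Cut Derivations).**

1. *For $\mathsf P(n,m)$ and $\mathsf P'(m)$, every derivation of order at most $m/300$ that proves a bound $\zeta<n$ has size more than $2^{2^{m/2}}$.*
2. *For every rational instance, every rational $\zeta>z^*$ has a derivation of order $2$ and size $U^{2^{O(\nu)}}$, with $U$ and $\nu$ as in Section 4.*

The average used for Theorem 1 is no longer enough. It violates (1b) by an amount of order $\delta$, and Rule 1 detects any violation. We correct it so that it respects all low-degree consequences of (3) exactly, and then show that the correction preserves positivity.

### 5.1. Reduction of Low-Degree Polynomials

A *potential* of $\gamma\in\Lambda$ is an integer vector $\phi$ with $\gamma=\sum_u\phi_u\chi_u$. It represents a deduction of $\xi^\gamma=\prod_u\kappa_u^{\phi_u}$ from (3). Different potentials give different right-hand sides, since (3) is inconsistent. For short $\gamma$, expansion singles out one of them. Call $\phi$ *thin* if it is nonzero on fewer than $2m/3$ vertices of each component.

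**Lemma 3.** *Every $\gamma\in\Lambda$ with $|\gamma|\le2D$ has a unique thin potential $\phi$. The numbers $\kappa(\gamma)=\prod_u\kappa_u^{\phi_u}$ satisfy $\kappa(0)=1$, $\kappa(\chi_u)=\kappa_u$ and $|\ln\kappa(\gamma)|\le\delta|\gamma|$. Moreover, $\kappa(\gamma+\gamma')=\kappa(\gamma)\kappa(\gamma')$ whenever all three terms are defined.*

*Proof.* Take any potential $\phi$. Let $\psi_u=\phi_u$ on the left side and $\psi_u=-\phi_u$ on the right side. The entries of $\gamma$ are the differences of $\psi$ along the edges. So $\psi$ is determined up to one additive constant per component.

Fix a component. Every boundary edge of a level set of $\psi$ lies in the support of $\gamma$, and it bounds exactly two level sets. By (2), the level sets of size at most $m$ together contain at most

$$24|\gamma|\le192d<2m/3$$

vertices. The other vertices form a single level set. Subtracting its value from $\psi$, in each component, gives a thin potential.

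Along a simple path to the zero set, we see that $|\phi_u|$ is at most the sum of $|\gamma_e|$ over the component of $u$. Each component has one marked vertex, so $|\ln\kappa(\gamma)|\le\delta|\gamma|$.

A signed sum of at most three thin potentials vanishes somewhere in each component. If it is a potential of $0$, it therefore vanishes everywhere. This proves uniqueness and multiplicativity. Finally, the zero vector and the indicator of $u$ are thin potentials of $0$ and $\chi_u$. □

Choose in each equivalence class of exponents a representative of least degree, and let $\hat\alpha$ be the representative of $\alpha$. On Laurent polynomials of degree at most $D$, define a linear map by

$$\Phi(\xi^\alpha)=\kappa(\alpha-\hat\alpha)\,\xi^{\hat\alpha}.$$

Its values are reduced, and it does not increase degrees.

**Lemma 4.** *The map $\Phi$ has the following properties.*

1. *$\Phi(e\circ\pi)=0$ for every equation $e=0$ of (1).*
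2. *$\Phi(p_1\cdots p_t)=\Phi\big(\Phi(p_1)\cdots\Phi(p_t)\big)$ whenever $\sum_i\deg p_i\le D$.*
3. *$|\Phi(p)(\xi(\omega))-p(\xi(\omega))|\le8D\delta\|p\|$ for $\omega\in\Omega$ and $\deg p\le D$.*

*Proof.* If $\alpha$ and $\alpha'$ are equivalent and have degree at most $D$, then Lemma 3 gives

$$\Phi(\xi^\alpha)=\kappa(\alpha-\alpha')\,\Phi(\xi^{\alpha'}).\tag{10}$$

Linear equations vanish identically under $\pi$, by (E1). For (1b), the polynomial $e\circ\pi$ has degree at most $8\le D$, and part 1 follows from (E2) and (10).

If $|\alpha|+|\alpha'|\le D$, then (10) gives

$$\Phi(\xi^{\alpha+\alpha'})=\kappa(\alpha-\hat\alpha)\,\Phi(\xi^{\hat\alpha+\alpha'})=\Phi\big(\Phi(\xi^\alpha)\,\xi^{\alpha'}\big).$$

Part 2 follows by linearity, replacing one factor at a time.

For part 3, we have $\xi(\omega)^\alpha=\xi(\omega)^{\hat\alpha}\le2$ and $|\kappa(\alpha-\hat\alpha)-1|\le e^{2D\delta}-1\le4D\delta$. □

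### 5.2. A Functional that Imitates a Feasible Point

**Proposition 3.** *Let $\mathcal G$ be a set of at most $2M$ polynomials in $x$ of degree at most $d$. There is a linear functional $\Psi$ on the polynomials of degree at most $d$ with the following properties.*

1. *$\Psi(1)=1$ and $\Psi(f)=n$. Also, $\Psi(ep)=0$ whenever $e=0$ is an equation of (1) and $\deg e+\deg p\le d$.*
2. *$\Psi(p^2g_1\cdots g_t)\ge0$ whenever $g_i\in\mathcal G$, $\Psi(g_i)\ge0$, and $2\deg p+\sum_i\deg g_i\le d$. Here $p$ need not belong to $\mathcal G$.*
3. *For every set $L'$ of at most $d$ pools, there is a point $x'\in X(L')$ such that $g(x')$ and $\Psi(g)$ have the same sign, in $\{-,0,+\}$, for all affine $g\in\mathcal G$.*

*Proof.* For a polynomial $p$ in $x$ of degree at most $d$, write $\tilde p=\Phi(p\circ\pi)$. Abbreviate $\tilde p(\xi(\omega))$ to $\tilde p(\omega)$.

Since $2M/R<1$, Lemma 2 gives a point $\omega^*\in\Omega$ with

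$$|\tilde g(\omega^*)|\ge\mu\|\tilde g\|\qquad\text{for all }g\in\mathcal G.\tag{11}$$

Let $\Omega'\subseteq\Omega$ be an axis-parallel cube of side $\tau=\mu/R$ that contains $\omega^*$. If $|\alpha|\le D$, then $\xi(\omega)^\alpha$ varies on $\Omega'$ by at most $2(e^{ND\tau}-1)\le2\Delta\tau\le\mu/2$. So, for each $g\in\mathcal G$, either $\tilde g=0$, or $\tilde g$ has constant sign on $\Omega'$ and

$$|\tilde g(\omega)|\ge\tfrac12\mu\|\tilde g\|\qquad(\omega\in\Omega').\tag{12}$$

Define $\Psi(p)$ to be the average of $\tilde p(\omega)$ over $\Omega'$. For $g\in\mathcal G$, the numbers $\Psi(g)$ and $\tilde g(\omega^*)$ then have the same sign.

**Claim 3.** *Property 1 holds.*

We have $\Phi(1)=1$, and $f\circ\pi$ is the constant $n$ by (E1). Parts 1 and 2 of Lemma 4 give $\widetilde{ep}=\Phi(\tilde e\,\tilde p)=0$. ◇

**Claim 4.** *Property 2 holds.*

Constant factors $g_i$ are nonnegative and may be removed, so assume $t\le d$. Put

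$$P=\tilde p^{\,2}\tilde g_1\cdots\tilde g_t,\qquad W=\|\tilde p\|^2\|\tilde g_1\|\cdots\|\tilde g_t\|.$$

Then $\|P\|\le W$. By part 2 of Lemma 4, $\Psi(p^2g_1\cdots g_t)$ is the average of $\Phi(P)$ over $\Omega'$. If $W=0$, this average is zero.

Otherwise every $\tilde g_i$ is positive on $\Omega'$ and satisfies (12). Apply Lemma 2 to the reduced polynomial $\tilde p$ with $\sigma=1/2$. On at least half of $\Omega'$,

$$|\tilde p(\omega)|\ge\Big(\frac{\tau}{64\Delta}\Big)^\Delta\|\tilde p\|\ge R^{-(3\Delta+2)\Delta}\|\tilde p\|\ge R^{-4\Delta^2}\|\tilde p\|.$$

Since $P\ge0$ on all of $\Omega'$ and $4d\le\Delta$, the average of $P$ is at least

$$\tfrac12R^{-8\Delta^2}(\mu/2)^d\,W\ge R^{-9\Delta^2}W.$$

By part 3 of Lemma 4, the averages of $P$ and $\Phi(P)$ differ by at most $8D\delta W$. By (7), this is less than $R^{-9\Delta^2}W$. So the average of $\Phi(P)$ is positive. ◇

**Claim 5.** *Property 3 holds.*

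Take $\xi'$ from Lemma 1, and put $x'=\pi(\xi'(\omega^*))\in X(L')$. Let $g\in\mathcal G$ be affine. By (E3), $\Phi$ merges no two monomials of $g\circ\pi$. It multiplies each coefficient by at least $e^{-2D\delta}\ge1/2$. Hence $\|g\circ\pi\|\le2\|\tilde g\|$. Lemma 1 and part 3 of Lemma 4 give

$$|g(x')-\tilde g(\omega^*)|\le(32+16D)\,\delta\,\|\tilde g\|.$$

If $\tilde g=0$, then $g(x')=0=\Psi(g)$. Otherwise the right-hand side is less than $\mu\|\tilde g\|$ by (7), and (11) shows that the signs agree. ◇

This proves the proposition. □

*Proof of Theorem 2.* For part 1, take a derivation of order at most $d$ and size at most $M$. Let $\mathcal G$ consist of its polynomials and the affine functions that define the inequalities of (1). There are only $O(m^4)$ of the latter, far fewer than $M$. So Proposition 3 applies. By Property 3 with $L'=\emptyset$, every inequality $g\ge0$ of (1) has $\Psi(g)\ge0$.

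Say that $\Psi$ *respects* the statement $\Gamma\vdash g$ if either $\Psi(h)<0$ for some $h\in\Gamma$, or $\Psi(g)\ge0$. We show by induction that $\Psi$ respects every statement of the derivation.

- A bounding statement is respected by Properties 1 and 2.
- A convexification statement holds at the point $x'\in X(L')$ of Property 3, so it is respected.
- For a cutting step, suppose that $\Psi$ is nonnegative on $\Gamma\cup\Gamma'$. The first premise gives $\Psi(h)\ge0$, and the second then gives $\Psi(g)\ge0$.
- For a branching step, one of $\Psi(h)$ and $\Psi(-h)$ is nonnegative, and the corresponding premise applies.

If the derivation contains $\emptyset\vdash\zeta-f$, it follows that $\zeta\ge\Psi(f)=n$.

For part 2, let $T$ be the number of intervals in part 2 of Theorem 1. Branch on all polynomials $q_{il}-s/T$ with $s=1,\dots,T-1$. Each choice $\Gamma$ of signs confines every $q_{il}$ to one of the intervals. The McCormick inequalities for that interval lie in $\mathcal C_2(\Gamma)$, since modulo the equations of (1) they are products of bounds. By linear programming duality, $\zeta-f\in\mathcal C_2(\Gamma)$. This is also true when the linear program is infeasible, because $f$ is bounded on $X(\emptyset)$. Rule 4 combines these statements into $\emptyset\vdash\zeta-f$. At most $2\nu T+1$ polynomials occur. □

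## 6. Comments

We have shown that the factor $n$ is not an artifact of fixing the relaxation scheme in advance. Already with two outputs and small integer data, spatial branch-and-cut in the sense of Definition 2 can need doubly exponentially many inequalities to improve the *pq*-bound at all. For fixed $n$ and every order from $2$ to $m/300$, the least size of such a derivation for $\mathsf P(n,m)$ is $2^{2^{\Theta(m)}}$. Since (1) is a bounded bilinear program, the same worst case applies to these methods for general quadratically constrained programs.

The results have two limits. First, like the lower bound of Dey and Gupte, they concern exact feasibility. For $\mathsf P(n,m)$, the point $\pi(1,\dots,1)$ has value $n$, satisfies all linear constraints, and violates each equation (1b) by at most $2^{1-2^m}$. A solver with a feasibility tolerance may accept this point and stop early, but it then reports $n$ times the true optimal value.

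Second, they are lower bounds for a class of methods, not for all algorithms. Claim 1 determines the optimum in a few lines by multiplying all the equations (3), and taking logarithms would do the same. Definition 2 allows neither step. Thus a reformulation that exposes the multiplicative structure can be worth more than a doubly exponential amount of low-degree branching and cutting.

Two questions remain.

**Question 1.** *Few specifications.* The gap guaranteed for $\mathsf P'(m)$ is only $n/(n-1)$. Does a doubly exponential lower bound hold with both a fixed number of specifications and a fixed relative gap?

**Question 2.** *Auxiliary variables.* Suppose that a derivation may repeatedly introduce a new variable for the product of two earlier ones. Does every valid strict bound for a pooling instance then have a derivation of singly exponential size?
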